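\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf On exogenous state evolution in the Poisson gamma state space models and their regression extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson-gamma state space model turns each posterior into the next prior by discounting, using a state noise whose distribution depends on past counts. We ask when discounting can instead be produced by a Markov transition that depends on neither the data nor the prior mean. We consider generalized linear models with a regular one-parameter response family, canonical link, fixed design with an intercept, and conjugate prior. If such transitions exist for all discount factors and prior sample sizes, then the response is Gaussian or the design is saturated. For saturated designs, they always exist for Poisson, binomial, negative binomial, gamma and compound Poisson-gamma responses, but not for hyperbolic secant responses. For Poisson responses we settle the question for each discount factor and conjugate prior separately: unless the design is saturated, no exogenous intensities, Markov or not, reproduce the distribution of even the first two count vectors.
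\end{abstract}

\section{Introduction}

In the Poisson-gamma state space (PGSS) model \citep{SM,HF}, a count $y_t$ and its mean $\theta_t$ are generated by
\begin{equation}\label{eq:pgss}
y_t|\theta_t\sim\mathrm{Poisson}(\theta_t),\qquad
\theta_t=\frac{\theta_{t-1}\eta_t}{\gamma},\qquad
\eta_t\sim\mathrm{Beta}(\gamma a_{t-1},(1-\gamma)a_{t-1}),
\end{equation}
where $\gamma\in(0,1)$, $\theta_0\sim\mathrm{Gamma}(a_0,b_0)$, $a_t=\gamma a_{t-1}+y_t$ and $b_t=\gamma b_{t-1}+1$. The state equation takes the posterior $\mathrm{Gamma}(a_t,b_t)$ to the prior $\mathrm{Gamma}(\gamma a_t,\gamma b_t)$. In other words, it raises the density of $\log\theta_t$ to the power $\gamma$. This operation, called discounting, is defined for every conjugate exponential family \citep{Smith} and gives exponentially weighted forecasts. \citet{IA} study its consequences for long-run prediction under (\ref{eq:pgss}).

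In specifying the model, \citet[Section~2.1]{IA} write the usual conditional independence of state space models,
\begin{equation}\label{eq:ci}
p(y_t|y_{1:(t-1)},\theta_{0:T})=p(y_t|\theta_t).
\end{equation}
Under (\ref{eq:pgss}) this holds for $T=t$, which is all that their results need. It fails for $T>t$, because the distribution of $\theta_{t+1}/\theta_t$ depends on $y_t$. Owing to this feedback, the model is classified as observation-driven rather than parameter-driven \citep{Cox,Ahn}. Is the feedback necessary, or is there an exogenous state process that satisfies (\ref{eq:ci}) and has the discount recursion as its exact filter? If there is one, does it survive the introduction of regression coefficients? That would provide an exact analogue of the Kalman filter for dynamic generalized linear models, where filtering is usually approximate \citep{WHM}.

For the PGSS model itself the feedback can be removed (Proposition~\ref{prp:pgss}), and the same is true for most of the standard models without covariates (Proposition~\ref{prp:one}). Our main results show that regression is different. Consider a regular response family with its canonical link and a fixed design that has an intercept and more distinct covariate vectors than coefficients. Exogenous transitions then exist for all discount factors and prior sample sizes only if the response is Gaussian (Proposition~\ref{prp:main}). For every count response, they fail to exist in the steady state once $\gamma$ is close enough to one (Corollary~\ref{cor:steady}). These statements require one transition to serve all prior means. For the Poisson response we drop this requirement, allow any $\gamma$, and show that the feedback is visible in the distribution of the counts (Proposition~\ref{prp:poisson}). We do not treat designs without an intercept, and for saturated designs we decide the question only for the families listed in Proposition~\ref{prp:one}.

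The search for transitions that preserve an exponential family of posteriors goes back to \citet{Bather}, and \citet{RS} construct such transitions by Laplace inversion. Lemma~\ref{lem:crit} is a version of this idea for discounting. The Gaussian and gamma cases are classical; see \citet{Bather} and \citet{SM}. The closest recent work is that of \citet{Petrillo}, who proves that a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. Proposition~\ref{prp:pgss} is the discrete-time counterpart of the construction given there. The limit distributions in Section~4 are dual measures in the sense of \citet{Letac}, who finds that the hyperbolic secant family is the only quadratic family without a dual, and who rules out duals by examining their moments. We have not found Propositions~\ref{prp:main} and~\ref{prp:poisson} in the literature.

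Section~2 sets up the problem. Section~3 treats models without covariates, Section~4 general regressions, and Section~5 the Poisson regression.

\section{Preliminary results}

\subsection{The discounted models}

Let $\kappa$ be the cumulant function of a non-degenerate natural exponential family on $\R$. We assume throughout that the family is regular, meaning that $\Omega=\{\zeta:\kappa(\zeta)<\infty\}$ is open. Let $X$ be an $n\times d$ matrix of rank $d$ with distinct rows $x_1',\dots,x_n'$ and first column $\one$. The design is \emph{saturated} if $n=d$.

Given a coefficient vector $\beta$, the components of the observation $y_t\in\R^n$ are independent. The $i$th has natural parameter $x_i'\beta$ and cumulant function $w_i\kappa$, where $w_i>0$ is a known exposure or number of replicates. The likelihood is proportional to $\exp\{y_t'X\beta-\psi(\beta)\}$, where
\[
\psi(\beta)=\sum_{i=1}^n w_i\kappa(x_i'\beta),\qquad
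\beta\in B=\{\beta:x_i'\beta\in\Omega\text{ for all }i\}.
\]
The mean space $M=\nabla\psi(B)$ is open and convex. The conjugate distributions are
\[
\pi_{a,b}(d\beta)=\frac{e^{a'\beta-b\psi(\beta)}}{Z(a,b)}\,d\beta,\qquad b>0,\quad a\in bM.
\]
They are proper, and $\nabla\psi(\beta)$ has mean $a/b$ \citep{DY}. We call $a/b$ the prior mean and $b$ the prior sample size. The discounted model starts from $\pi_{a_0,b_0}$ and uses $\pi_{\gamma a_{t-1},\gamma b_{t-1}}$ as the prior at time $t$. Its posterior is $\pi_{a_t,b_t}$, with
\[
a_t=\gamma a_{t-1}+X'y_t,\qquad b_t=\gamma b_{t-1}+1.
\]
The sequence $b_t$ is deterministic and tends to the steady state $b^{\ast}=1/(1-\gamma)$. The PGSS model is the case $n=d=w_1=1$, $\kappa(\zeta)=e^{\zeta}$ and $\theta=e^{\beta}$.

We say that discounting is \emph{exogenous at} $(\gamma,b)$ if there is a Markov kernel $K$ on $B$ such that
\begin{equation}\label{eq:exo}
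\pi_{a,b}K=\pi_{\gamma a,\gamma b}\qquad\text{for all }a\in bM.
\end{equation}
Suppose that this holds at each $(\gamma,b_t)$. We can then generate the whole state path from these kernels first, and draw conditionally independent observations afterwards. By induction on $t$, this hidden Markov model has the same priors, posteriors and likelihood as the discounted model.

\subsection{Known results}

We call a finite positive function on an open set a \emph{Laplace transform} if it equals $\int e^{a'z}\mu(dz)$ there for some positive measure $\mu$. We use the following facts.

\begin{itemize}
\item[(a)] A Laplace transform determines its measure. Products of Laplace transforms, and their compositions with affine maps, are Laplace transforms.

\item[(b)] A finite positive pointwise limit of Laplace transforms on an open set is a Laplace transform. This is the continuity theorem for moment generating functions, applied after normalizing at one point.

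\item[(c)] If $\sigma$ is positive stable with $\E[e^{-u\sigma}]=e^{-u^{\gamma}}$, then $\Gamma(a)/\Gamma(\gamma a)=\gamma\,\E[\sigma^{-\gamma a}]$ for $a>0$; see, for example, \citet{SS}.

\item[(d)] Let $F$ have the Fr\'echet distribution $\PP[F\le z]=\exp(-z^{-\alpha})$, $z>0$. For each $c\in(0,1)$ there is a variable $F_c$, independent of $F$, such that $cF+F_c$ is distributed as $F$. This is due to \citet{Bondesson} for $0<\alpha\le1$ and to \citet{BS} for $\alpha>1$.
\end{itemize}

\subsection{A criterion}

\begin{lem}\label{lem:crit}
Discounting is exogenous at $(\gamma,b)$ if and only if
\[
R(a)=\frac{Z(a,b)}{Z(\gamma a,\gamma b)}
\]
is a Laplace transform on $bM$.
\end{lem}

\noindent{\it Proof.}
Assume (\ref{eq:exo}), fix $a$, and let $(\beta,\beta^+)\sim\pi_{a,b}\otimes K$. Replacing $a$ by $a+u$ multiplies this joint distribution by $e^{u'\beta}Z(a,b)/Z(a+u,b)$. By (\ref{eq:exo}), it multiplies the distribution of $\beta^+$ by $e^{\gamma u'\beta^+}Z(\gamma a,\gamma b)/Z(\gamma(a+u),\gamma b)$. The second factor is therefore the conditional expectation of the first given $\beta^+$. Dividing by $e^{\gamma u'\beta^+}$ and taking expectations gives
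\begin{equation}\label{eq:eps}
\E[e^{u'\varepsilon}]=\frac{R(a+u)}{R(a)},\qquad \varepsilon=\beta-\gamma\beta^+,
\end{equation}
whenever $a+u\in bM$. Thus $R$ is a Laplace transform.

Conversely, let $R(a)=\int e^{a'z}\mu(dz)$. Draw $\beta^+\sim\pi_{\gamma a,\gamma b}$ and, independently, $\varepsilon\sim e^{a'z}\mu(dz)/R(a)$. Then $\beta=\gamma\beta^++\varepsilon$ has moment generating function $Z(a+u,b)/Z(a,b)$, so $\beta\sim\pi_{a,b}$. The distribution of $(\beta^+,\varepsilon)$ is
\[
\frac{e^{a'\beta}}{Z(a,b)}\,e^{-\gamma b\psi(\beta^+)}\,d\beta^+\mu(d\varepsilon).
\]
Hence $\beta$ is sufficient for $a$, and the conditional distribution of $\beta^+$ given $\beta$ is the required kernel. $\square$

\section{Models without covariates}

For the PGSS model the transition is an exponentially tilted stable distribution. As noted above, this parallels Proposition~2.1 of \citet{Petrillo}.

\begin{prp}\label{prp:pgss}
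Let $(\lambda_t)$ be the Markov chain with $\lambda_0\sim\mathrm{Gamma}(a_0,b_0)$ and
\begin{equation}\label{eq:kernel}
\E[e^{-u\lambda_t}|\lambda_{t-1}]
=\exp\left[-b_{t-1}\lambda_{t-1}\left\{\left(1+\frac{u}{\gamma b_{t-1}}\right)^{\gamma}-1\right\}\right],\qquad u\ge0.
\end{equation}
Given the whole chain, let $y_t\sim\mathrm{Poisson}(\lambda_t)$ independently. Then $(y_t)$ has the same distribution as under (\ref{eq:pgss}), and $\lambda_t|y_{1:t}\sim\mathrm{Gamma}(a_t,b_t)$.
\end{prp}

\noindent{\it Proof.}
Averaging (\ref{eq:kernel}) over $\lambda_{t-1}\sim\mathrm{Gamma}(a,b_{t-1})$ gives $\{1+u/(\gamma b_{t-1})\}^{-\gamma a}$ for every $a>0$. This is (\ref{eq:exo}). $\square$

\medskip
Iterating (\ref{eq:kernel}) gives $\E[s^{y_t}]=\E[e^{-v\lambda_0}]=(1+v/b_0)^{-a_0}$ with $v$ free of $a_0$. Lemma~1 of \citet{IA} is thus the branching property of this hidden chain.

\begin{prp}\label{prp:one}
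Let $n=d=1$. Discounting is exogenous at every $(\gamma,b)$ for Gaussian, Poisson, binomial, negative binomial and gamma responses, and for compound Poisson-gamma responses (Tweedie power $1<p<2$). For the hyperbolic secant family it is not exogenous at any $(\gamma,b)$ for which $1/\gamma$ is not an integer.
\end{prp}

\noindent{\it Proof.}
A constant multiplying $\kappa$ can be absorbed in $b$. We apply Lemma~\ref{lem:crit} to each family.

\emph{Gaussian and gamma.} For $\kappa(\zeta)=\zeta^2/2$ we have $R(a)\propto e^{(1-\gamma)a^2/(2b)}$. For $\kappa(\zeta)=-\log(-\zeta)$ we have $R(a)\propto a^{-(1-\gamma)b}$. Both are Laplace transforms.

\emph{Poisson and binomial.} The Poisson case is Proposition~\ref{prp:pgss}. For $\kappa(\zeta)=\log(1+e^{\zeta})$ we have $Z(a,b)=\Gamma(a)\Gamma(b-a)/\Gamma(b)$. Hence
\[
R(a)\propto\frac{\Gamma(a)}{\Gamma(\gamma a)}\cdot\frac{\Gamma(b-a)}{\Gamma(\gamma(b-a))},
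\]
which is a Laplace transform by (a) and (c).

\emph{Negative binomial.} For $\kappa(\zeta)=-\log(1-e^{\zeta})$ we have $Z(a,b)=\Gamma(a)\Gamma(b+1)/\Gamma(a+b+1)$. The integral formula for the digamma function gives
\[
-\frac{\partial}{\partial a}\log Z(a,b)=\int_0^\infty e^{-az}\left(1+\frac{1-e^{-bz}}{e^z-1}\right)dz,
\]
and therefore
\[
-(\log R)'(a)=\int_0^\infty e^{-az}(1-e^{-bz})\left(\frac1{e^z-1}-\frac1{e^{z/\gamma}-1}\right)dz.
\]
The integrand is positive. By Leibniz's rule $R$ is completely monotone, and Bernstein's theorem applies.

\emph{Compound Poisson-gamma.} Here $\kappa(\zeta)=(-\zeta)^{-\alpha}$ with $\alpha=(2-p)/(p-1)$. With $F$ as in (d),
\[
Z(a,b)=\int_0^\infty e^{-az-bz^{-\alpha}}dz=a^{-1}\E[\exp(-ab^{1/\alpha}F)].
\]
Thus $R(a)=\gamma\,\E[\exp(-ab^{1/\alpha}F_c)]$ with $c=\gamma^{1+1/\alpha}$.

\emph{Hyperbolic secant.} For $\kappa(\zeta)=-\log\cos\zeta$ we have $M=\R$, and Cauchy's beta integral gives
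\[
Z(a,b)=\frac{\pi\,2^{-b}\,\Gamma(b+1)}{\Gamma(1+(b+\mathrm{i}a)/2)\,\Gamma(1+(b-\mathrm{i}a)/2)}.
\]
If $R$ is a Laplace transform on $\R$, it extends to an entire function, and $Z(a,b)=R(a)Z(\gamma a,\gamma b)$ for all complex $a$. The right side vanishes at $a=\mathrm{i}(b+2/\gamma)$. The left side vanishes there only if $1/\Gamma(1-1/\gamma)=0$, that is, only if $1/\gamma$ is an integer. $\square$

\section{Models with covariates}

\subsection{An inequality between skewness and kurtosis}

Write $\rho_3=\kappa'''/(\kappa'')^{3/2}$ and $\rho_4=\kappa''''/(\kappa'')^2$ for the skewness and excess kurtosis of the response family, as functions on $\Omega$.

Give $\R^n$ the inner product $\langle u,v\rangle=\sum_iw_iu_iv_i$, and multiply vectors componentwise. Let $\V$ be the column space of $X$, with orthonormal basis $f_1,\dots,f_d$ and orthogonal projection $P$. Let $T_r$ be the symmetric $d\times d$ matrix with entries $\langle f_if_j,f_r\rangle$. On symmetric $d\times d$ matrices, define
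\[
A(S)=\Big\|\sum_{i,j}S_{ij}f_if_j\Big\|^2,\qquad
Q(S,\tilde S)=\sum_{r=1}^d\tr(T_rST_r\tilde S),\qquad Q(S)=Q(S,S).
\]
These forms depend on the design and the weights, but not on the response family.

\begin{lem}\label{lem:ineq}
Fix $\tau>0$. Suppose that discounting is exogenous at $(1-\tau/b,\,b)$ for arbitrarily large $b$. Then, for every $\zeta\in\Omega$ and every symmetric $S$,
\begin{equation}\label{eq:ineq}
\rho_4(\zeta)A(S)\le2\rho_3(\zeta)^2Q(S)+2\tau\tr(S^2).
\end{equation}
\end{lem}

\noindent{\it Proof.}
Exogeneity is unaffected by a linear change of the coefficients, so we may assume that $X\beta=\kappa''(\zeta)^{-1/2}\sum_j\beta_jf_j$. Since $\one\in\V$, there is a $\beta^0\in B$ with $X\beta^0=\zeta\one$. The partial derivatives of $\psi$ at $\beta^0$ are
\begin{equation}\label{eq:der}
\psi_{ij}=\delta_{ij},\qquad
\psi_{ijk}=\rho_3(\zeta)\langle f_if_j,f_k\rangle,\qquad
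\psi_{ijkl}=\rho_4(\zeta)\langle f_if_j,f_kf_l\rangle.
\end{equation}

Let $\phi(m)=\sup_\beta\{m'\beta-\psi(\beta)\}$ for $m\in M$. The function being maximized is concave and has a non-degenerate interior maximum. Laplace's method gives $Z(bm,b)\sim C(m)b^{-d/2}e^{b\phi(m)}$ as $b\to\infty$, with $C(m)>0$. Hence
\[
\frac{Z(bm,b)}{Z((b-\tau)m,b-\tau)}\longrightarrow e^{\tau\phi(m)}.
\]
By Lemma~\ref{lem:crit} and (b), the limit is a Laplace transform on $M$. Tilt its measure to $m^0=\nabla\psi(\beta^0)$ and center it. This gives a random vector $\xi$ with mean zero whose higher cumulants are $\tau$ times the derivatives of $\phi$ at $m^0$.

Differentiating $\nabla^2\phi(m)=\{\nabla^2\psi(\nabla\phi(m))\}^{-1}$, we find that these derivatives are $\phi_{ij}=\delta_{ij}$, $\phi_{ijk}=-\psi_{ijk}$ and
\[
\phi_{ijkl}=-\psi_{ijkl}+\psi_{ijr}\psi_{klr}+\psi_{ikr}\psi_{jlr}+\psi_{ilr}\psi_{jkr},
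\]
where repeated indices are summed. Put $c_r=\phi_{ijr}S_{ij}$. Then
\begin{align*}
0\le\tau^{-1}\mathbb{V}[\xi'S\xi-c'\xi]
&=\phi_{ijkl}S_{ij}S_{kl}+2\tau\tr(S^2)-c'c\\
&=-\psi_{ijkl}S_{ij}S_{kl}+2\psi_{ikr}\psi_{jlr}S_{ij}S_{kl}+2\tau\tr(S^2).
\end{align*}
Substituting (\ref{eq:der}) gives (\ref{eq:ineq}). $\square$

\medskip
The skewness can be eliminated from (\ref{eq:ineq}) if there is an $S$ with $Q(S)\le0<A(S)$. We show that every unsaturated design has one.

\subsection{Special case: one covariate}

Call $g\in\V$ an \emph{idempotent} if $P(g^2)=g$. Call a vector an \emph{indicator} if its entries are all $0$ or $1$. Indicators in $\V$ are idempotents, but the converse may fail. Write $\hat u\in\R^d$ for the coordinates of $u\in\V$ in the basis $f_1,\dots,f_d$.

\begin{lem}\label{lem:tools}
(i) Let $g$ be an idempotent, $v=\one-g$ and $S_g=\hat g\hat v'+\hat v\hat g'$. Then $Q(S_g)=0$ and $A(S_g)=4\|g(\one-g)\|^2$. Moreover,
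\[
Q(S_g,\hat h\hat h')=2\{\langle gh,h\rangle-\|P(gh)\|^2\}\qquad\text{for all }h\in\V.
\]
(ii) Let $g\in\V$ be the indicator of a set $I$. Suppose that $u\in\V$ is nonzero, vanishes outside $I$, is orthogonal to $g$, and satisfies $P(u^2)\in\mathrm{span}\{g,u\}$. Then some idempotent vanishes outside $I$ and is a non-constant affine function of $u$ on $I$.
\end{lem}

\noindent{\it Proof.}
(i) The formula for $A$ is immediate. For $u_1,u_2\in\V$, the number $\hat u_1'T_r\hat u_2$ is the $r$th coordinate of $P(u_1u_2)$. Therefore
\[
Q(S_g)=2\langle P(g^2),P(v^2)\rangle+2\|P(gv)\|^2,\qquad
Q(S_g,\hat h\hat h')=2\langle P(gh),P(vh)\rangle.
\]
Since $P(g^2)=g$, we have $P(gv)=0$, $P(v^2)=v$ and $\langle g,v\rangle=\langle P(gv),\one\rangle=0$. This gives $Q(S_g)=0$. The last formula follows from $P(vh)=h-P(gh)$.

(ii) Write $P(u^2)=c_0g+c_1u$. Taking the inner product with $g$ gives $c_0=\|u\|^2/\|g\|^2>0$. The polynomial $z^2-c_1z-c_0$ thus has real roots $z_-<z_+$. Using $c_1=z_++z_-$ and $c_0=-z_+z_-$, we obtain
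\[
P((u-z_-g)^2)=(z_+-z_-)(u-z_-g).
\]
Hence $(u-z_-g)/(z_+-z_-)$ is an idempotent. It is not constant on $I$, because $u$ is nonzero and orthogonal to $g$. $\square$

\medskip
Suppose that $d=2$ and $n\ge3$. Apply (ii) with $g=\one$ and with $u$ the centered covariate. The resulting idempotent takes $n$ distinct values, so it is not an indicator. By (i), it gives a matrix $S$ with $Q(S)=0<A(S)$.

\subsection{Extension to general designs}

\begin{lem}\label{lem:design}
If $n>d$, there is a symmetric $S$ with $Q(S)\le0<A(S)$.
\end{lem}

\noindent{\it Proof.}
Suppose that $A(S)>0$ always implies $Q(S)>0$. We show that $n=d$. The set $\{A>0\}$ is the complement of a proper subspace, so $Q$ is positive semidefinite by continuity.

Let $g$ be any idempotent. Since $Q(S_g)=0$, we have $A(S_g)=0$, so $g$ is an indicator. By the Cauchy--Schwarz inequality for $Q$, we also have $Q(S_g,\hat h\hat h')=0$ for all $h\in\V$. Lemma~\ref{lem:tools} (i) now gives $\|P(gh)\|^2=\langle gh,h\rangle=\|gh\|^2$, that is, $gh\in\V$. Thus every idempotent is an indicator and gives an orthogonal decomposition $\V=g\V\oplus(\one-g)\V$.

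Among the partitions of $\{1,\dots,n\}$ whose block indicators lie in $\V$, choose one with the largest number of blocks. Let $g$ be the indicator of a block, and suppose that $\dim(g\V)\ge2$. Let $u$ maximize $\langle u^2,u\rangle$ over the unit vectors of $g\V$ orthogonal to $g$. (Maximizing the cubic form is a standard way to find idempotents in a commutative algebra.) The first-order condition says that $u^2$ is orthogonal to every vector of $g\V$ that is orthogonal to $g$ and $u$. Also, $u^2$ is orthogonal to $(\one-g)\V$. Hence $P(u^2)\in\mathrm{span}\{g,u\}$.

Lemma~\ref{lem:tools} (ii) then gives an idempotent that is supported on the block and is not constant there. It must be an indicator, so it splits the block, contrary to the choice of the partition.

It follows that every vector of $\V$ is constant on each block. The rows of $X$ are distinct, so the blocks are single points and $\V=\R^n$. $\square$

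\begin{prp}\label{prp:main}
Let the response family be regular and non-Gaussian, and let the design have an intercept and be unsaturated. Then $\bar\rho_4=\sup_\Omega\rho_4$ lies in $(0,\infty]$, and there is a constant $c>0$, depending only on $X$ and the weights, with the following property. For each $\tau\in(0,c\bar\rho_4)$, discounting is not exogenous at $(1-\tau/b,\,b)$ for all sufficiently large $b$.
\end{prp}

\noindent{\it Proof.}
Suppose that $\bar\rho_4\le0$, so that $\kappa''$ is positive and concave on $\Omega$. Near a finite endpoint of $\Omega$, the function $\kappa''$ would be bounded, and so would $\kappa$. By Fatou's lemma the endpoint would belong to $\Omega$, which is open. Hence $\Omega=\R$. A positive concave function on $\R$ is constant, so the family is Gaussian. This proves that $\bar\rho_4>0$.

Take $S$ from Lemma~\ref{lem:design} and set $c=A(S)/\{2\tr(S^2)\}$. If discounting is exogenous at $(1-\tau/b,\,b)$ for arbitrarily large $b$, then (\ref{eq:ineq}) gives $c\rho_4(\zeta)\le\tau$ for all $\zeta$. Thus $\tau\ge c\bar\rho_4$. $\square$

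\begin{cor}\label{cor:class}
In the setting of Section~2.1, discounting is exogenous at every $(\gamma,b)$ if and only if either the response is Gaussian, or the design is saturated and the model without covariates has this property. Among the families with quadratic variance function and the compound Poisson-gamma families, the last condition excludes only the hyperbolic secant family.
\end{cor}

\noindent{\it Proof.}
For a Gaussian response, $\log R$ is a convex quadratic function, so $R$ is a Laplace transform for any design. For other responses, Proposition~\ref{prp:main} forces $n=d$. In that case, write $a=X'\tilde a$ and change variables to $X\beta$. Then $R$ is the product of the one-parameter ratios at $(\tilde a_i,w_ib)$. By (a), it is a Laplace transform if and only if each factor is. The final assertion follows from Proposition~\ref{prp:one}, which covers, up to affine changes of the response, all six quadratic families of \citet{Morris}. $\square$

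\begin{cor}\label{cor:steady}
Let the response family be regular and supported on the non-negative integers, and let the design have an intercept and be unsaturated. There is a $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, discounting is not exogenous at $(\gamma,b^{\ast})$. For such $\gamma$ and any $b_0$, it is not exogenous at $(\gamma,b_t)$ for all large $t$.
\end{cor}

\noindent{\it Proof.}
Let $h$ be the gap between the two smallest support points. Expanding $\kappa$ in powers of $e^{\zeta}$ gives $\kappa^{(j)}(\zeta)\sim Ch^je^{h\zeta}$ as $\zeta\to-\infty$, for $j\ge2$ and some $C>0$. Hence $\bar\rho_4=\infty$. Proposition~\ref{prp:main} with $\tau=1$ gives the first claim. For fixed $\gamma$, the set of $b$ at which discounting is exogenous is closed in $(0,\infty)$, by (b) applied to $m\mapsto R(bm)$. The second claim follows from $b_t\to b^{\ast}$. $\square$

\section{Poisson regression with a fixed discount factor}

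Let $\kappa(\zeta)=e^{\zeta}$, so that $M$ is the interior of the cone generated by the $x_i$. We call a collection of counts \emph{mixed Poisson} if, given some non-negative random intensities, they are independent Poisson variables with those means. The intensities need not be Markov or log-linear, and their distribution may depend on all the hyper-parameters.

\begin{prp}\label{prp:poisson}
Consider the discounted Poisson regression with an intercept, and fix any $\gamma\in(0,1)$, $a_0\in M$ and $b_0>0$. The following are equivalent: (i) the design is saturated; (ii) the whole series $(y_t)_{t\ge1}$ is mixed Poisson; (iii) the pair $(y_1,y_2)$ is mixed Poisson.
\end{prp}

For example, feedback is unavoidable with one numerical covariate taking three values, and in the main-effects model for a $2\times2$ table. The proof uses two lemmas.

\begin{lem}\label{lem:obs}
If $(y_1,y_2)$ is mixed Poisson, then discounting is exogenous at $(\gamma,b_1)$.
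\end{lem}

\noindent{\it Proof.}
Put $a=\gamma a_0$ and $b=b_1$. A Poisson mixture determines its mixing distribution. Apply this fact to $y_1$, and to $y_2$ given $y_1=y$. The two intensity vectors must have the forms $(w_ie^{x_i'\beta})_i$ and $(w_ie^{x_i'\beta^+})_i$, where, with $u=X'y$,
\[
\beta\,|\,y_1=y\sim\pi_{a+u,b},\qquad
\beta^+\,|\,y_1=y\sim\pi_{\gamma(a+u),\gamma b}.
\]
From now on, take expectations conditionally on $y_1=0$. By Bayes' rule, conditioning on $y_1=y$ instead multiplies the distribution of $(\beta,\beta^+)$ by $e^{u'\beta}Z(a,b)/Z(a+u,b)$. The first part of the proof of Lemma~\ref{lem:crit} therefore gives (\ref{eq:eps}) for all $u=X'y$ with $y\in\{0,1,\dots\}^n$.

We pass to real exponents by moment determinacy, as in Lemma~3.3 of \citet{Petrillo}. Let $\tilde\varepsilon$ be a copy of $\varepsilon$ independent of $\beta^+$, and put $\tilde\beta=\gamma\beta^++\tilde\varepsilon$. For the above values of $u$,
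\[
\E[e^{u'\tilde\beta}]=Z(a+u,b)/Z(a,b)=\E[e^{u'\beta}].
\]
Thus $(e^{x_i'\tilde\beta})_i$ and $(e^{x_i'\beta})_i$ have the same joint moments. These determine the distribution, since $\E[e^{s\psi(\beta)}]=Z(a,b-s)/Z(a,b)<\infty$ for $s<b$. Hence $\tilde\beta\sim\pi_{a,b}$. Taking moment generating functions yields (\ref{eq:eps}) whenever $a+u\in M$, and Lemma~\ref{lem:crit} applies. $\square$

\begin{lem}\label{lem:surv}
If discounting is exogenous at some $(\gamma,b)$, there is a random vector $W\in\R^d$ such that the variables $U_i=x_i'W$ satisfy
\begin{equation}\label{eq:surv}
\PP[U_i\ge x_i'\beta\text{ for all }i]=\exp\Big(-\sum_{i=1}^nw_ie^{x_i'\beta}\Big),\qquad\beta\in\R^d.
\end{equation}
\end{lem}

\noindent{\it Proof.}
Write $Z(a)=Z(a,1)$ and $\iota=(1,0,\dots,0)'$. Shifting the intercept gives $Z(a,b)=b^{-\iota'a}Z(a)$. By Lemma~\ref{lem:crit}, $Z(a)/Z(\gamma a)$ is then a Laplace transform on the cone $M$. By (a), so is the telescoping product $Z(a)/Z(\gamma^ka)$ for each $k\ge1$.

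Let $D=\{z:x_i'z\le0\text{ for all }i\}$, whose interior contains $-\iota$. As $\delta\downarrow0$,
\[
\delta^dZ(\delta a)=\int e^{a'z-\psi(z/\delta)}dz\longrightarrow\chi(a)=\int_De^{a'z}dz\in(0,\infty).
\]
The convergence is dominated, because $\psi(z/\delta)\ge\psi(z)-\sum_iw_i$ for $\delta\le1$. By (b), $Z/\chi$ is the Laplace transform of a measure $\nu$. By (a), $e^{-\psi}$ is the convolution of $\nu$ with the indicator function of $D$. That is,
\[
e^{-\psi(\beta)}=\nu\{z:x_i'z\ge x_i'\beta\text{ for all }i\}
\]
for almost every $\beta$.

The left side is continuous, and the right side is monotone in the numbers $x_i'\beta$. Approaching any $\beta$ from the open sets $\beta\pm\mathrm{int}\,D$ shows that equality holds everywhere. Taking $\beta=t\iota$ with $t\to-\infty$ shows that $\nu$ has mass one. Let $W\sim\nu$. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prp:poisson}.}
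If the design is saturated, the model consists of $n$ independent PGSS models with means $w_ie^{x_i'\beta}$. Thus (i) implies (ii) by Proposition~\ref{prp:pgss}, and (ii) clearly implies (iii).

Assume (iii). Lemmas~\ref{lem:obs} and~\ref{lem:surv} give variables $U_i$ satisfying (\ref{eq:surv}). Let $\Delta$ be the convex hull of $x_1,\dots,x_n$, a polytope of dimension $d-1$. We identify a face with the set $G$ of indices of the points lying on it. Because of the intercept, there is a $v$ with $x_i'v=0$ for $i\in G$ and $x_i'v<0$ otherwise. Replacing $\beta$ by $\beta+tv$ in (\ref{eq:surv}) and letting $t\to\infty$ gives
\begin{equation}\label{eq:face}
\PP[U_i\ge x_i'\beta\text{ for all }i\in G]=\exp\Big(-\sum_{i\in G}w_ie^{x_i'\beta}\Big).
\end{equation}
In particular, $\PP[U_i\ge t]=\exp(-w_ie^t)$ whenever $x_i$ is a vertex.

We first show that every $x_i$ is a vertex. Let $J$ index the vertices. Since $\min_iU_i=\min_{i\in J}U_i$, equation (\ref{eq:surv}) at $\beta=t\iota$ and the union bound give
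\[
1-\exp\Big(-e^t\sum_{i=1}^nw_i\Big)\le\sum_{i\in J}\{1-\exp(-w_ie^t)\}.
\]
Divide by $e^t$ and let $t\to-\infty$. Then $\sum_{i=1}^nw_i\le\sum_{i\in J}w_i$, so $J=\{1,\dots,n\}$.

If a face $G$ is a simplex, its points are therefore linearly independent, and the thresholds in (\ref{eq:face}) are arbitrary. The variables $U_i$, $i\in G$, are then independent.

Now suppose that $n>d$, so that $\Delta$ is not a simplex. Choose a face $G$, possibly $\Delta$ itself, of the smallest dimension $q$ among those that are not simplices. Then $q\ge2$, and all proper faces of $G$ are simplices. A face $H$ of $G$ of dimension $q-2$ lies in exactly two facets of $G$, say $H\cup\{j\}$ and $H\cup\{l\}$. These $q+1$ points form an affine basis for $G$. As $G$ is not a simplex, it has a further vertex $x_k$, which we write as an affine combination
\begin{equation}\label{eq:comb}
x_k=c_jx_j+c_lx_l+\sum_{i\in H}c_ix_i.
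\end{equation}
The coordinate $c_j$ is non-negative, because $G$ lies on one side of its facet $H\cup\{l\}$. Similarly $c_l\ge0$. Since $x_k$ is a vertex, (\ref{eq:comb}) is not a convex combination. Hence $c_h<0$ for some $h\in H$.

For $t\ge0$, consider the event
\[
E_t=\{U_h<-t,\ |U_i|\le1\text{ for all }i\in H\setminus\{h\}\}.
\]
Independence on $H$ gives $\PP[E_t]\ge C_1e^{-t}$ for some $C_1>0$. Choose $L$ so that $\PP[U_j<-L]$ and $\PP[U_l<-L]$ are at most $1/4$. Each of $U_j$ and $U_l$ is independent of $E_t$, by independence on the two facets. Given $E_t$, both are therefore at least $-L$ with probability at least $1/2$. In that case (\ref{eq:comb}) gives $U_k\ge|c_h|t-C_2$, with $C_2$ free of $t$. Consequently,
\[
\exp\big(-w_ke^{|c_h|t-C_2}\big)=\PP[U_k\ge|c_h|t-C_2]\ge\tfrac12C_1e^{-t}
\]
for all $t\ge0$. This is false for large $t$, so $n=d$. $\square$

\begin{thebibliography}{99}

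\bibitem[Ahn et~al.(2023)]{Ahn}
Ahn, J.~Y., H.~Jeong, Y.~Lu, and M.~V. W\"uthrich (2023). A classification of observation-driven state-space count models for panel data. arXiv:2308.16058.

\bibitem[Bather(1965)]{Bather}
Bather, J.~A. (1965). Invariant conditional distributions. \emph{Annals of Mathematical Statistics} 36, 829--846.

\bibitem[Bondesson(1992)]{Bondesson}
Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76. Springer.

\bibitem[Bosch and Simon(2013)]{BS}
Bosch, P. and T.~Simon (2013). On the self-decomposability of the Fr\'echet distribution. \emph{Indagationes Mathematicae} 24, 626--636.

\bibitem[Cox(1981)]{Cox}
Cox, D.~R. (1981). Statistical analysis of time series: some recent developments. \emph{Scandinavian Journal of Statistics} 8, 93--115.

\bibitem[Diaconis and Ylvisaker(1979)]{DY}
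Diaconis, P. and D.~Ylvisaker (1979). Conjugate priors for exponential families. \emph{Annals of Statistics} 7, 269--281.

\bibitem[Harvey and Fernandes(1989)]{HF}
Harvey, A.~C. and C.~Fernandes (1989). Time series models for count or qualitative observations. \emph{Journal of Business \& Economic Statistics} 7, 407--417.

\bibitem[Irie and Aktekin(2025)]{IA}
Irie, K. and T.~Aktekin (2025). On non-stationarity of the Poisson gamma state space models. arXiv:2512.15128.

\bibitem[Letac(2022)]{Letac}
Letac, G. (2022). Duality for real and multivariate exponential families. \emph{Journal of Multivariate Analysis} 188. arXiv:2104.05510.

\bibitem[Morris(1982)]{Morris}
Morris, C.~N. (1982). Natural exponential families with quadratic variance functions. \emph{Annals of Statistics} 10, 65--80.

\bibitem[Petrillo(2026)]{Petrillo}
Petrillo, G. (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

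\bibitem[Runggaldier and Spizzichino(2001)]{RS}
Runggaldier, W.~J. and F.~Spizzichino (2001). Sufficient conditions for finite dimensionality of filters in discrete time: a Laplace transform-based approach. \emph{Bernoulli} 7, 211--221.

\bibitem[Shanbhag and Sreehari(1977)]{SS}
Shanbhag, D.~N. and M.~Sreehari (1977). On certain self-decomposable distributions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 38, 217--222.

\bibitem[Smith(1979)]{Smith}
Smith, J.~Q. (1979). A generalization of the Bayesian steady forecasting model. \emph{Journal of the Royal Statistical Society, Series B} 41, 375--387.

\bibitem[Smith and Miller(1986)]{SM}
Smith, R.~L. and J.~E. Miller (1986). A non-Gaussian state space model and application to prediction of records. \emph{Journal of the Royal Statistical Society, Series B} 48, 79--88.

\bibitem[West et~al.(1985)]{WHM}
West, M., P.~J. Harrison, and H.~S. Migon (1985). Dynamic generalized linear models and Bayesian forecasting. \emph{Journal of the American Statistical Association} 80, 73--83.

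\end{thebibliography}

\end{document}
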